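# IMPORTANCE SAMPLING FOR FAMILIES OF DISTRIBUTIONS: A PROOF BY ROW SUMS

Claude

*Autonomous unpublished manuscript*

Madras and Piccioni showed that one Markov chain run, from the distribution which makes the total spin uniform, estimates expectations in the $N$-site mean field Ising model at every temperature, with asymptotic variance at most $(N+1)^3$ times that of independent sampling. We give a simpler proof for both of their single-site chains. In the basis of spin products the heat bath operator has a nonnegative matrix, and its spectral gap $2/(N(N+1))$ is read off from the row sums. We also prove directly their two results on sampling from mixtures, for the Ising model with $N$ even and for the "witch's hat" distribution.

*AMS subject classifications.* Primary 60J10; secondary 65C05, 82B20.

*Key words and phrases.* Markov chain Monte Carlo, importance sampling, spectral gap, heat bath, Ising model.

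## 1. Introduction.

A simulation in statistical physics is often wanted at many temperatures, and at some of them the natural Markov chain is very slow. One remedy is to simulate a single artificial distribution, flat over the energy levels, and to reweight the output [Torrie and Valleau (1977), Berg and Neuhaus (1991)]. To justify this, two things must be checked:

(i) the importance sampling weights are not too large; and

(ii) the chain for the artificial distribution has a spectral gap which is not too small.

Madras and Piccioni (1999) did so for the mean field Ising model in their Theorem 3.1. Point (i) is immediate there, and the work lies in (ii). Our main purpose is to prove that theorem, with the same constants, by a simpler argument.

The original proof uses Dobrushin's criterion. One computes the influence of each spin on each other spin, bounds the effect of an update on the oscillations of an arbitrary function, and sums these bounds to obtain a contraction. Two other standard methods apply. One is path coupling [Bubley and Dyer (1997)], followed by the theorem of Chen (1998) that a contracting coupling bounds the gap. The other is to show that the chain preserves monotone functions and to exhibit a strictly increasing eigenfunction, as in Nacu (2003). All three first compare the evolutions of two configurations, and then need a lemma which turns the comparison into an eigenvalue bound.

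The proof in Section 3 makes no such comparison. We apply the operator to a product of spins and add up the coefficients of the result. What remains is the fact that no eigenvalue of a nonnegative matrix exceeds its largest row sum.

Expanding spin dynamics in products of spins is an old idea. It appears in Glauber (1963), and it underlies the duality theory of Holley and Stroock (1979) [see also Liggett (1985), Chapter III], which is the closest precedent for our argument. Gianfelice and Isopi (1998) estimate high temperature gaps from matrix elements indexed by sets of sites. The heat bath chain considered here is a noisy voter model on the complete graph [Granovsky and Madras (1995)], a process whose mixing has been studied by coupling and duality [Ramadas (2014), Cox, Peres and Steif (2016)]. In that language our identity (3.4) is the duality with annihilating random walks. The contribution of this note is the observation that this identity settles (ii) by itself, with no dual process to construct or analyze.

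Section 2 fixes notation and proves the variance bound used throughout. Sections 2 and 3 together contain the whole proof of the main theorem. The rest of the note treats the other two theorems of Madras and Piccioni. In Section 4 we obtain their bound for the witch's hat, improved by a factor of 2, without the decomposition theorem of Madras and Randall (2002) on which their proof rests. The Appendix deals with mixtures of Ising distributions.

## 2. Importance sampling with a reversible chain.

Let $P$ be the kernel of a stationary chain $X_1,X_2,\dots$ which is reversible with respect to a probability measure $\nu$. We write $E^\nu$ and $\sigma^2_\nu$ for mean and variance. The Dirichlet form and the spectral gap are

$$
\mathcal E(g)=\frac12\iint (g(x)-g(y))^2\,\nu(dx)P(x,dy),\qquad 
\Delta=\inf\frac{\mathcal E(g)}{\sigma_\nu^2(g)},
\tag{2.1}
$$

where the infimum is over nonconstant $g\in L^2(\nu)$. Thus $1-\Delta$ is the top of the spectrum of $P$ on functions of mean zero.

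Suppose that $\Delta>0$ and that $h\in L^2(\nu)$ has mean zero. By the central limit theorem of Kipnis and Varadhan (1986), $n^{-1/2}\sum_{t\le n}h(X_t)$ is asymptotically normal with variance

$$
v(h)=\int_{[-1,\,1-\Delta]}\frac{1+\lambda}{1-\lambda}\,e_h(d\lambda).
\tag{2.2}
$$

Here $e_h$ is the spectral measure of $h$, whose total mass is $E^\nu h^2$.

Now let $\mu$ be a probability measure with a bounded density $w=d\mu/d\nu$, and let $f\in L^2(\mu)$. The importance sampling estimator of $E^\mu f$ is $\sum_t f(X_t)w(X_t)/\sum_t w(X_t)$. Its error equals $\sum_t h(X_t)/\sum_t w(X_t)$, where $h=(f-E^\mu f)w$. Since $n^{-1}\sum_{t\le n} w(X_t)\to1$, its asymptotic variance is

$$
s^\nu_\mu(f):=v\big((f-E^\mu f)w\big).
$$

The following bound is due to Madras and Piccioni. We include its proof.

**PROPOSITION 2.1.** *If $\Delta>0$ and $d\mu/d\nu\le K$, then $s^\nu_\mu(f)\le (2K/\Delta)\,\sigma_\mu^2(f)$ for every $f\in L^2(\mu)$.*

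PROOF. The integrand in (2.2) is at most $2/\Delta$, and $E^\nu h^2=E^\mu[(f-E^\mu f)^2w]\le K\sigma^2_\mu(f)$. □

We shall also use the Metropolis chain for a density $p$ with respect to a measure $m$. It draws $y$ from an $m$-symmetric proposal kernel $Q(x,\cdot)$ and accepts it with probability $\min\{1,p(y)/p(x)\}$. Its Dirichlet form is

$$
\mathcal E(g)=\frac12\iint (g(x)-g(y))^2\min\{p(x),p(y)\}\,m(dx)Q(x,dy).
\tag{2.3}
$$

## 3. Example 1. Flat sampling for the mean field Ising model.

Let $N\ge1$. For $x\in\{-1,+1\}^N$, let $S(x)=x_1+\dots+x_N$, and let $x^i$ be $x$ with its $i$th spin reversed. The Gibbs distribution at inverse temperature $\beta\geq 0$ is

$$
\mu_\beta(x)\propto\exp\big(\beta S(x)^2/(2N)\big).
$$

The sampling distribution $\nu$ gives mass $1/(N+1)$ to each level set of $S$ and is uniform within each of them:

$$
\nu(x)=\frac{1}{(N+1)\binom Nk}\qquad\text{if $x$ has $k$ positive spins.}
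$$

Each $\mu_\beta$ is also constant on these level sets, and gives each of them mass at most 1. Hence

$$
\mu_\beta\le (N+1)\,\nu .
\tag{3.1}
$$

Two chains for $\nu$ are considered, and both begin a step by choosing a site $i$ uniformly. The *heat bath* chain redraws $x_i$ from its conditional law given the other spins. Its operator is $P=N^{-1}\sum_i P_i$, where $P_i$ is conditional expectation under $\nu$ given $(x_j)_{j\ne i}$. The *Metropolis* chain proposes the move to $x^i$. We denote their gaps by $\Delta^{\rm HB}$ and $\Delta^{\rm Met}$.

**THEOREM 3.1.** *For every $N\ge1$,*

$$
\Delta^{\rm Met}\ \ge\ \Delta^{\rm HB}\ =\ \frac{2}{N(N+1)} .
$$

*For either chain, every $\beta\ge0$ and every $f$,*

$$
s^\nu_{\mu_\beta}(f)\le N(N+1)^2\,\sigma^2_{\mu_\beta}(f)\le (N+1)^3\,\sigma^2_{\mu_\beta}(f).
\tag{3.2}
$$

PROOF. Put $\gamma=2/(N(N+1))$. If $k$ of the spins other than $x_i$ are positive, then the conditional odds of $x_i=+1$ against $x_i=-1$ are $\binom Nk:\binom N{k+1}=(k+1):(N-k)$. Therefore

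$$
P_i\,x_i=\frac{2k+1-N}{N+1}=\frac1{N+1}\sum_{j\ne i}x_j .
\tag{3.3}
$$

The products $\chi_A=\prod_{i\in A}x_i$, for $A\subset\{1,\dots,N\}$, form a basis of the functions on $\{-1,+1\}^N$. If $i\notin A$, then $P_i\chi_A=\chi_A$. If $i\in A$, then $P_i\chi_A=\chi_{A\setminus\{i\}}P_ix_i$. Using (3.3) and $x_j^2=1$, we get

$$
P\chi_A=\Big(1-\frac{|A|}N\Big)\chi_A+\frac1{N(N+1)}\sum_{i\in A}\sum_{j\ne i}\chi_{A\triangle\{i,j\}},
\tag{3.4}
$$

where $\triangle$ denotes symmetric difference. So $P\chi_A=\sum_BM(A,B)\chi_B$ for a nonnegative matrix $M$, whose row $A$ has sum

$$
1-\frac{|A|}{N}+\frac{|A|(N-1)}{N(N+1)}=1-\gamma|A| .
$$

The row of the empty set is $(1,0,\dots,0)$. Hence the eigenvalues of $P$, with multiplicity, are 1 and those of the matrix $M'$ obtained by deleting that row and the corresponding column. The row sums of $M'$ are at most $1-\gamma$. If $M'z=\lambda z$ with $z\neq0$, and $|z_A|$ is maximal, it follows that $|\lambda||z_A|\le(1-\gamma)|z_A|$. Thus $\Delta^{\rm HB}\ge\gamma$. Equality holds because (3.4), summed over singletons, gives $PS=(1-\gamma)S$.

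Next let $a=\nu(x)$ and $b=\nu(x^i)$. The pair $(x,x^i)$ has weight $N^{-1}\min\{a,b\}$ in the Metropolis Dirichlet form, and the smaller weight $N^{-1}ab/(a+b)$ in the heat bath form. So $\Delta^{\rm Met}\ge\Delta^{\rm HB}$ by (2.1); this is the comparison of Peskun (1973).

Finally, (3.2) follows from (3.1) and Proposition 2.1 with $K=N+1$. □

The flat distribution can be replaced by a mixture of Gibbs distributions, at the price of a higher power of $N$. The next statement is Theorem 3.2 of Madras and Piccioni. We deduce it from Theorem 3.1 in the Appendix.

**THEOREM 3.2.** *Let $N$ be even. There are positive numbers $\beta_0,\dots,\beta_{N/2}$ such that $\mu_F=\frac{2}{N+2}\sum_k\mu_{\beta_k}$ satisfies $d\mu_\beta/d\mu_F\le\frac12(N+2)^2$ for all $\beta\ge0$, and the single-flip Metropolis chain for $\mu_F$ has gap at least $4(N+2)^{-4}$. For this chain, every $\beta\ge 0$ and every $f$,*

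$$
s^{\mu_F}_{\mu_\beta}(f)\le\tfrac14(N+2)^6\,\sigma^2_{\mu_\beta}(f).
$$

## 4. Example 2. Mixture sampling for the witch's hat.

This example comes from Geyer and Thompson (1995). Fix integers $d,D\ge1$ and a number $\alpha_0\in(0,1)$. For $0\le i\le D$, put $\alpha_i=\alpha_0^{1-i/D}$, and let $u_i$ be the uniform density on $[0,\alpha_i]^d$. Define

$$
r_i=a_iu_i+(1-a_i)u_D,\qquad a_i=\frac{\alpha_i-\alpha_i^d}{1-\alpha_i^d}\quad(i<D),\qquad a_D=1 .
$$

The target is $r_0$, and the sampling density is $p=(D+1)^{-1}\sum_i r_i$. The Metropolis proposal replaces a uniformly chosen coordinate by a uniform point of $[0,1]$.

Bounds for the gap of a mixture in terms of its components go back to Madras and Randall (2002); see Ge, Lee and Risteski (2018) and Qin (2026) for later versions. We keep their idea of treating separately the variation within components and between them. Because the cubes here are nested, the second part needs only the triangle inequality.

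When $d=1$, the density $p$ is uniform and the samples are independent, so $\Delta=1$. Assume then that $d\ge2$. Now $a_i\ge\alpha_i/(1+\alpha_i)$, since for $i<D$ this is equivalent to $\alpha_i^2\ge\alpha_i^d$. So $p$ is a mixture of $u_0,\dots,u_D$ in which every weight is at least

$$
c=\frac{\alpha_0}{(1+\alpha_0)(D+1)} .
$$

Fix $g\in L^2([0,1]^d)$. Let $m_i$ and $V_i$ be its mean and variance under $u_i$, and let $\|\cdot\|_i$ be the norm of $L^2(u_i)$.

We use the Efron–Stein inequality [Steele (1986)]. It states that if $Y$ has independent coordinates, $Y^{(k)}$ is $Y$ with its $k$th coordinate independently redrawn, and $g(Y)$ is square integrable, then

$$
\operatorname{Var}g(Y)\le\frac12\sum_kE\big(g(Y)-g(Y^{(k)})\big)^2 .
$$

(This is the inequality $I-R_1\cdots R_d\le\sum_k(I-R_k)$ for the commuting orthogonal projections $R_k$ which average over one coordinate.)

Insert $\min\{p(x),p(y)\}\ge c\sum_i\min\{u_i(x),u_i(y)\}$ into (2.3). A proposal made from $[0,\alpha_i]^d$ stays in that cube with probability $\alpha_i$, and the new coordinate is then uniform on $[0,\alpha_i]$. Applying the Efron–Stein inequality under each $u_i$, we obtain

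$$
\mathcal E(g)\ \ge\ c\sum_{i=0}^D\frac{\alpha_i}{d}V_i\ \ge\ \frac{c\,\alpha_0}{d}\sum_{i=1}^DV_i .
\tag{4.1}
$$

Next, $u_{i-1}\le\kappa u_i$ with $\kappa=\alpha_0^{-d/D}$. Therefore

$$
|m_{i-1}-m_i|\le\|g-m_i\|_{i-1}\le\sqrt{\kappa V_i},\qquad 1\le i\le D.
$$

For $j<D$, the triangle and Cauchy–Schwarz inequalities now give

$$
\|g-m_D\|_j\le\|g-m_{j+1}\|_j+\sum_{i=j+2}^D|m_{i-1}-m_i|\le\sum_{i=j+1}^D\sqrt{\kappa V_i}\le\Big(\kappa D\sum_{i=1}^DV_i\Big)^{1/2}.
$$

The final bound holds for $j=D$ as well, because $\|g-m_D\|_D^2=V_D$. Square it and average over $j$ with the mixture weights of $p$. Together with (4.1), this yields

$$
\sigma_p^2(g)\le E^p(g-m_D)^2\le\kappa D\sum_{i=1}^DV_i\le\frac{\kappa Dd}{c\,\alpha_0}\,\mathcal E(g).
$$

Since $r_0\le(D+1)p$, Proposition 2.1 applies with $K=D+1$. We have proved the following result, whose variance bound is half of that in Theorem 5.1 of Madras and Piccioni.

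**THEOREM 4.1.** *Let $d,D\ge1$ and $0<\alpha_0<1$. The Metropolis chain for $p$ has gap*

$$
\Delta\ge\frac{\alpha_0^{(d/D)+2}}{dD(D+1)(1+\alpha_0)},
$$

*and for every $f\in L^2([0,1]^d)$,*

$$
s^p_{r_0}(f)\le\frac{2dD(D+1)^2(1+\alpha_0)}{\alpha_0^{(d/D)+2}}\,\sigma^2_{r_0}(f).
$$

## APPENDIX

PROOF OF THEOREM 3.2. Following Madras and Piccioni, we choose $\beta_k$ so that $\pm2k$ are the most likely values of $S$. A power series replaces their monotonicity calculation. The function

$$
\varphi(t)=\sum_{n\ge0}\frac{t^{2n}}{2n+1}
$$

is positive and increasing on $[0,1)$, and $\log\frac{1+t}{1-t}=2t\varphi(t)$. Set

$$
\beta_k=\frac N{N+1}\,\varphi\Big(\frac{2k}{N+1}\Big),\qquad k=0,\dots,N/2 .
$$

For $\ell=0,2,\dots,N-2$ and $t=(\ell+1)/(N+1)$,

$$
\log\frac{\mu_{\beta_k}\{S=\ell+2\}}{\mu_{\beta_k}\{S=\ell\}}
=\log\frac{N-\ell}{N+\ell+2}+\frac{2\beta_k(\ell+1)}N
=2t\Big[\varphi\Big(\frac{2k}{N+1}\Big)-\varphi(t)\Big].
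$$

This is positive for $\ell<2k$ and negative for $\ell\ge2k$. By symmetry, $\pm2k$ are the modes of $S$, and so each has probability at least $1/(N+1)$. In other words, $\mu_{\beta_k}(x)\ge\nu(x)$ whenever $|S(x)|=2k$. With (3.1), this gives

$$
\frac2{N+2}\,\nu\ \le\ \mu_F\ \le\ (N+1)\,\nu .
\tag{A.1}
$$

The left inequality and (3.1) show that $d\mu_\beta/d\mu_F\le\frac12(N+1)(N+2)\le\frac12(N+2)^2$.

For the gap we use the perturbation argument of Holley and Stroock (1987). By (2.3) and the left inequality in (A.1), the Metropolis Dirichlet form for $\mu_F$ is at least $2/(N+2)$ times the one for $\nu$. By the right inequality,

$$
\sigma^2_{\mu_F}(g)\le E^{\mu_F}(g-E^\nu g)^2\le(N+1)\,\sigma^2_\nu(g).
$$

So, by Theorem 3.1, the gap is at least

$$
\frac{2}{(N+1)(N+2)}\cdot\frac2{N(N+1)}\ \ge\ \frac4{(N+2)^4}.
$$

Proposition 2.1 with $K=\frac12(N+2)^2$ gives the variance bound. □
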